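\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Range}

\begin{document}
\title{Sharp sensor bounds for recovering the observed eigenprojections of symmetric affine systems from a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an affine system $x_{t+1}=Ax_t+c$ in $\R^d$ that is observed without noise at $m$ fixed coordinates along one trajectory. The observer knows only $d$ and that $A$ is symmetric. One sensor generically gives all eigenvalues, and Cheng and Tang asked when the eigenspace projections can be recovered too. We prove that their blocks on the observed coordinates cannot all be recovered if $m(m+1)/2<d$, however long the trajectory is. This bound is attained by generic systems. Our main result is that, for generic initial data, the adjacency matrix of almost every graph attains it to within one sensor, and attains it exactly for a set of $d$ of density one. For generic systems with $n$ distinct eigenvalues, we find to within one the number of sensors needed to recover the excited unit eigenvectors on the observed coordinates. It is $d-n+\sqrt{2n}+O(1)$. Finally, we find to within one time step the shortest trajectory that determines the spectrum of a generic system. The minimum of $d+2$ snapshots is reached with $2\sqrt d+O(1)$ sensors, whereas without symmetry it requires all $d$.
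\end{abstract}

\section{Introduction}

Diffusion and consensus on undirected networks are linear processes with symmetric system matrices. The eigenvalues give the rates of the process, and the eigenspace projections tell where in the network each rate is active. When the network is unknown and only a few nodes carry sensors, one would like to learn both from the sensor readings.

Consider the affine system
\begin{equation}\label{system}
x_{t+1}=Ax_t+c,\qquad x_0=b,
\end{equation}
with $A,b,c$ unknown, observed at the coordinates in $\Omega\subset[d]$. Cheng and Tang \cite{CT} characterized the eigenvalues that can be recovered from such data. For a generic system, one sensor and $2d+1$ snapshots give all of them. In their concluding section they ask when the eigenspace projections can be recovered, and they point to low-rank matrix completion as a related problem.

Two restrictions are needed for this question to have a positive answer. First, a change of basis in the unobserved coordinates does not affect the data, so the target must be the $\Omega\times\Omega$ blocks of the projections. Second, some structure of $A$ must be known (Remark \ref{nonsym}). We consider the following problem.

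\begin{problem}
Suppose that $d$ is known and that $A$ is known to be real symmetric. How many sensors are needed to recover the $\Omega\times\Omega$ blocks of the eigenspace projections from one trajectory? How far can additional sensors shorten the trajectory needed to recover the spectrum?
\end{problem}

Together with the eigenvalues, these blocks give the $\Omega\times\Omega$ block of every function of $A$. For an adjacency matrix, they give the subgraph induced on $\Omega$ and the number of walks of each length between any two sensors.

\subsection{Summary of contributions}

Let $m=|\Omega|$ and $N=\binom{m+1}{2}$. All results concern exact data, and uniqueness is always among real symmetric systems of dimension $d$.

\begin{itemize}
\item[(i)] We characterize when the blocks are recoverable. The condition $N\ge d$ is necessary for every system and sufficient for almost every system (Theorem \ref{lower}).
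\item[(ii)] For the adjacency matrix of $G(d,1/2)$ and generic $b,c$, any prescribed set of sensors with $N-d\to\infty$ succeeds with probability tending to one (Theorem \ref{graphs}). For any matrix with simple spectrum and coherence $\mu$, and generic $b,c$, a random set of $O(\sqrt{\mu d\log d})$ sensors succeeds with high probability (Proposition \ref{coherent}).
\item[(iii)] With $n<d$ distinct eigenvalues, the trajectory excites only one direction in each eigenspace. For generic eigenvectors and initial data, the corresponding unit vectors become recoverable on $\Omega$ at $m=d-n+\sqrt{2n}+O(1)$ (Theorem \ref{multiple}).
\item[(iv)] For a generic system and $\ell\ge1$, the first $d+\ell+1$ snapshots determine the spectrum if $m\ell\ge d$ or $m\ell+N>2d$. They do not if $m\ell<d$ and $m\ell+N<2d$ (Theorem \ref{time}).
\end{itemize}
In each of (iii) and (iv) one equality case is left undecided.

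\subsection{Connection with other fields/Related work}

\paragraph{Connection to system identification.}
Spectrum recovery in dynamical sampling goes back to Aldroubi and Krishtal \cite{AK}, and \cite{CT} extends it to affine systems and Jordan blocks. More recently, Oussa \cite{Ou} determined the Jordan orders visible to a single probe, and Gong \cite{Go} showed that recovering an unstructured matrix and the initial state from one trajectory requires all coordinates. Vu, Lokhov and Vuffray \cite{VLV} estimate the observed block of a symmetric system driven by random noise, an excitation that is absent from \eqref{system}. In output-only modal analysis the mode shapes are obtained up to scale, and the scale is commonly found by a further experiment with added masses \cite{Pa}. We know of no earlier sharp sensor count for fixing the scale from a single trajectory. The condition $m\ell\ge d$ in (iv) is the classical count of partial realization theory \cite{Te}. The condition $m\ell+N>2d$ and the matching lower bound are the new parts of (iv).

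\paragraph{Connection to frames and low-rank completion.}
For simple spectrum, our problem reduces to the uniqueness of a frame scaling \cite{KOPT}. After this reduction, Theorem \ref{lower} uses the linear algebra of Cahill and Chen \cite{CC}, including their use of Carath\'eodory's theorem. For multiple eigenvalues it becomes a factor analysis problem with $d-m$ factors, and the threshold in (iii) is Ledermann's bound. Generic uniqueness below that bound was proved by Bekker and ten Berge \cite{BtB}. Their theorem does not cover our case, because our loadings are a rescaled block of an orthogonal matrix and need not be generic. The uniqueness proofs in (iii) and (iv) use Connelly's idea \cite{Co} that two solutions at a generic point must have the same stresses.

\paragraph{Connection to random graphs.}
Almost all graphs have simple spectrum \cite{TV} and are controllable \cite{OT}. For (ii) we need linear independence of quadratic expressions in the eigenvectors, with almost no spare equations. Genericity says nothing about a discrete family, so we use reduction modulo $2$. Reduction modulo primes is an established tool for random integer matrices; see \cite{Eb,Xi}.

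\subsection{Notation}

We write $\Sym_h$ for the real symmetric $h\times h$ matrices, $O(d)$ for the orthogonal group, and $Y^+$ for the pseudoinverse. The matrix $S\in\R^{m\times d}$ selects the coordinates in $\Omega$, so $SS^T=I$. The distinct eigenvalues of $A\in\Sym_d$ are $\lambda_1,\dots,\lambda_n$, its orthogonal eigenprojections are $P_s=P(\lambda_s;A)$, and $k=d-n$. The words ``generic'' and ``almost every'' refer to Lebesgue or Haar measure, except for graphs, where they mean with probability tending to one.

\subsection{Preliminaries}

As in \cite{CT}, put $w=(A-I)b+c$ and take differences:
\begin{equation}\label{data}
y_t:=S(x_{t+1}-x_t)=SA^tw=\sum_{s=1}^n\lambda_s^tv_s,\qquad v_s=SP_sw.
\end{equation}
The snapshots $Sx_0,\dots,Sx_T$ are equivalent to $Sb$ and $y_0,\dots,y_{T-1}$. Any pair $(\tilde A,\tilde w)$ arises from the same $b$ with a suitable $\tilde c$. We therefore work with the \emph{system} $(A,w)\in\Sym_d\times\R^d$ and its \emph{data} $(y_t)$.

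\begin{definition}
The projections of $(A,w)$ are \emph{$\Omega$-recoverable} if every system in $\Sym_d\times\R^d$ with the same data $(y_t)_{t\ge0}$ has the same eigenvalues and the same blocks $SP_sS^T$.
\end{definition}

When $P_sw\ne0$, we set $\alpha_s=\|P_sw\|^{-2}$ and $u_s=\sqrt{\alpha_s}P_sw$. Then $Su_s=\sqrt{\alpha_s}v_s$, and $SP_sS^T=\alpha_sv_sv_s^T$ if $\lambda_s$ is simple. The next lemma describes exactly what the data say about $\alpha$.

\begin{lemma}\label{weights}
Let $\lambda_1,\dots,\lambda_n$ be distinct reals, $v_1,\dots,v_n\in\R^m$ nonzero, and $k=d-n\ge0$. Define
\[
L(\beta)=I-\sum_s\beta_sv_sv_s^T,\qquad
\mathcal B=\{\beta\in(0,\infty)^n: L(\beta)\succeq0,\ \rk L(\beta)\le k\}.
\]
Then $\beta\in\mathcal B$ if and only if some system $(\tilde A,\tilde w)$ has data $\sum_s\lambda_s^tv_s$ and satisfies $\|P(\lambda_s;\tilde A)\tilde w\|^{-2}=\beta_s$ for all $s$. The system can be chosen with simple spectrum.
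\end{lemma}

\begin{proof}
For a system with these data, invertibility of Vandermonde matrices gives $SP(\lambda_s;\tilde A)\tilde w=v_s$. The vectors $\tilde u_s=\sqrt{\beta_s}P(\lambda_s;\tilde A)\tilde w$ are orthonormal. Hence $L(\beta)=S(I-\sum_s\tilde u_s\tilde u_s^T)S^T$ is positive semidefinite of rank at most $k$.

Conversely, write $L(\beta)=ZZ^T$ with $Z\in\R^{m\times k}$. The matrix $[\sqrt{\beta_1}v_1,\dots,\sqrt{\beta_n}v_n,Z]$ has orthonormal rows, so it equals $SQ$ for some $Q\in O(d)$. Choose distinct new reals $\lambda_{n+1},\dots,\lambda_d$, and take $\tilde A=Q\diag(\lambda_1,\dots,\lambda_d)Q^T$ and $\tilde w=\sum_{s\le n}\beta_s^{-1/2}Qe_s$.
\end{proof}

We also use four standard facts.
\begin{itemize}
\item[(F1)] For generic $f_1,\dots,f_n\in\R^h$, the matrices $f_sf_s^T$ span a space of dimension $\min\{n,\binom{h+1}2\}$. This holds because matrices $ff^T$ span $\Sym_h$; see \cite{CC}.
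\item[(F2)] Let $h\le n$. Suppose a property of $h\times n$ matrices depends only on the row space and holds generically. Then it holds almost surely for a uniformly distributed row space of dimension $h$.
\item[(F3)] If $FF^T=I$ and $F^TG$ is symmetric, then $Y=GF^T$ is symmetric and $G=YF$. Indeed, $Y=F(F^TG)F^T$ and $YF=FG^TF=FF^TG=G$.
\item[(F4)] Suppose a semialgebraic condition on $(\theta,\eta)$ has a solution $\eta$ for all $\theta$ in a set of positive measure in a smooth semialgebraic manifold. Then it has a smooth solution $\eta(\theta)$ on a nonempty open set. This follows from semialgebraic choice and generic smoothness \cite{BCR}.
\end{itemize}

\section{Main Results}

\subsection{A lower bound for every system}

\begin{theorem}\label{lower}
For $(A,w)\in\Sym_d\times\R^d$, the following statements are equivalent.
\begin{itemize}
\item[(1)] The projections are $\Omega$-recoverable.
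\item[(2)] The spectrum is simple, every $P_sw$ is nonzero, and the $d$ blocks $SP_sS^T$ are linearly independent.
\end{itemize}
They imply $N\ge d$. If $N\ge d$, they hold for almost every system.

Suppose that $N<d$, the spectrum is simple and all $v_s\neq0$. Then for each $\varepsilon\in(0,1)$ there is a system with the same data in which at least $d-N$ of the blocks are multiplied by $\varepsilon$.
\end{theorem}

\begin{proof}
If $v_s=0$, then $(A+\tau P_s,w)$ has the same data for all $\tau$, so (1) fails. In this case (2) fails too. Assume from now on that all $v_s\ne0$.

Suppose $k\ge1$. There is $\beta\in\mathcal B$ with $L(\beta)\ne0$: take $\alpha$ if $L(\alpha)\ne0$, and otherwise halve $\alpha_1$. In the system given by Lemma \ref{weights}, the blocks belonging to $\lambda_1,\dots,\lambda_n$ sum to $I-L(\beta)\neq I$. So (1) and (2) both fail.

If $k=0$, then $\mathcal B$ is the set of positive solutions of
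\begin{equation}\label{scaling}
\sum_s\beta_sv_sv_s^T=I.
\end{equation}
It contains $\alpha$, and it is a single point exactly when the $v_sv_s^T$ are independent. Every system with the same data has the simple eigenvalues $\lambda_s$ and the blocks $\beta_sv_sv_s^T$ for some $\beta\in\mathcal B$. This proves the equivalence. The bound follows from $\dim\Sym_m=N$, and the generic statement follows from (F1) and (F2).

For the last claim, Carath\'eodory's theorem for cones gives a nonnegative solution $\gamma$ of \eqref{scaling} with at most $N$ nonzero entries. Apply Lemma \ref{weights} to $\varepsilon\alpha+(1-\varepsilon)\gamma$.
\end{proof}

Under (2), the matrix $S[u_1,\dots,u_d]$ is determined. Hence the whole system is determined up to an orthogonal change of the unobserved coordinates.

\begin{remark}\label{nonsym}
Suppose nonsymmetric competitors are allowed and $m<d$. Take a nonzero $K\in\R^{d\times m}$ with $SK=0$, and let $R=I-KS$. The pair $(RAR^{-1},Rw)$ has the same data, and its blocks are $SP_sS^T+SP_sK$. If $\Omega$ is universal in the sense of \cite{CT}, then $S$ is injective on every eigenspace, so some block changes. Thus, without structural information, no universal set other than $[d]$ determines the blocks.
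\end{remark}

\subsection{Almost every graph attains the bound to within one sensor}

Let $m_0(d)=\sqrt{2d}+O(1)$ be the least $m$ with $\binom{m+1}2\ge d$.

\begin{theorem}\label{graphs}
Let $A$ be the adjacency matrix of $G(d,1/2)$. Let $\Omega=\Omega_d$ be a deterministic set with $N-d\to\infty$. With probability tending to one, the projections of $(A,w)$ are $\Omega$-recoverable for every $w$ with all $P_sw\ne0$.
\end{theorem}

The hypothesis always holds for $m=m_0(d)+1$. It holds for $m=m_0(d)$ along the set of $d$ with $\binom{m_0+1}2-d\ge\log d$, which has density one. By Theorem \ref{lower}, no graph succeeds with $m_0(d)-1$ sensors. This lower bound uses general symmetric competitors, and is not claimed for an observer who knows that the entries of $A$ are $0$ or $1$.

\begin{proof}
The proof rests on Lemmas \ref{krylov}--\ref{frame} in the Appendix. Adding sensors preserves recoverability, so we may assume $\Omega=[m]$ and $m\le m_0+1$. Thus $\sqrt d\le m\le2\sqrt d$ for large $d$.

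Tao and Vu \cite{TV} proved that $G(d,1/2)$ has simple spectrum with probability $1-o(1)$. A linear relation among the blocks $SP_sS^T$ gives a nonzero real solution of
\begin{equation}\label{commute}
X=X^T,\qquad XA=AX,\qquad SXS^T=0.
\end{equation}
These equations have integer coefficients. So there is then an integer solution with coprime entries, and hence a nonzero solution over $\F$. By Theorem \ref{lower}, it suffices to show that this has probability $o(1)$.

Over $\F$, the matrix $A$ is uniform among the alternating matrices, that is, the symmetric matrices with zero diagonal. Let $\mathcal C$ be the space of symmetric matrices over $\F$ that commute with $A$. Let $Q$ be uniform in $\{Q\in\F^{d\times d}:Q^TQ=I\}$ and independent of $A$, and let $F$ consist of its first $m$ columns. The matrix $Q^TAQ$ has the same law as $A$. For this matrix, \eqref{commute} has a nonzero solution exactly when $F^TXF=0$ for some nonzero $X\in\mathcal C$. Write
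\[
\pi(X)=\PP(F^TXF=0),\qquad \rho(X)=\min\{\rk X,\rk(X+I)\}.
\]

Fix an integer $\delta\ge1$ and put $\Delta=\delta^2+2\delta$. By Lemma \ref{count}, outside an event of probability at most $9\cdot2^{-\delta/2}+o(1)$, the space $\mathcal C$ has
\begin{itemize}
\item at most $2^{d+\Delta}$ elements;
\item at most $2^{d+\Delta-m}$ elements with constant diagonal;
\item at most $2^{2\rho+\Delta+1}$ elements with $\rho(X)=\rho$, for each $\rho$.
\end{itemize}
For such $A$, we split the sum according to the three cases of Lemma \ref{frame}:
\begin{align*}
2^{-\Delta}\sum_{0\ne X\in\mathcal C}\pi(X)
&\le\sum_{\rho<1600}2^{3\rho+3-m}+\sum_{\rho\ge1600}2^{2\rho+5-\rho m/800}
+2^{d}\,2^{2-N}+2^{d-m}\,2^{m+2-N}\\
&=o(1)+2^{d-N+3}.
\end{align*}
The limit superior of the failure probability is therefore at most $9\cdot2^{-\delta/2}$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

For an individual matrix, the following bound loses a factor that depends on the coherence.

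\begin{proposition}\label{coherent}
Let $A\in\Sym_d$, $d\ge2$, have simple spectrum, let all $P_sw\ne0$, and put $\mu=d\max_{s,i}u_s(i)^2$. Include each coordinate in $\Omega$ independently with probability $\min\{1,12\sqrt{\mu\log d/d}\}$. Then the projections are $\Omega$-recoverable with probability at least $1-2/d$.
\end{proposition}

\begin{proof}
We use the matrix Chernoff bound \cite{Tr}. Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\kappa$, with expected sum $\succeq\nu I$. Its least eigenvalue exceeds $\nu/2$ except with probability at most $re^{-\nu/(8\kappa)}$.

The case $\Omega=[d]$ is trivial. Otherwise we may assume $\Omega\supset R\cup C$, where $R,C$ are independent and contain each coordinate independently with probability $p=\sqrt{32\mu\log d/d}$. By the case $r=1$, we have $\sum_{i\in R}u_s(i)^2\ge p/2$ for all $s$, except with probability at most $de^{-pd/(8\mu)}\le1/d$. Fix such an $R$.

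For $X=\sum_s\xi_sP_s$, define $M_j\succeq0$ by $\xi^TM_j\xi=\sum_{i\in R}X_{ij}^2$. This quantity is at most $\|Xe_j\|^2\le(\mu/d)\|\xi\|^2$. Moreover,
\[
\sum_{j=1}^d\xi^TM_j\xi=\sum_s\xi_s^2\sum_{i\in R}u_s(i)^2\ge\frac p2\|\xi\|^2.
\]
Hence $\sum_{j\in C}M_j$ is positive definite except with probability at most $de^{-p^2d/(16\mu)}=1/d$. In that case $SXS^T=0$ forces $\xi=0$, and Theorem \ref{lower} applies.
\end{proof}

\subsection{Multiple eigenvalues}

By Theorem \ref{lower}, a multiple eigenvalue prevents the recovery of all the blocks. One can still ask for the vectors $Su_s$, which give the block of every simple eigenvalue. When all $v_s\neq0$, Lemma \ref{weights} shows that these vectors are determined exactly when $\mathcal B=\{\alpha\}$.

\begin{theorem}\label{multiple}
Fix a real diagonal matrix $D$ with $n$ distinct entries, and put $h=m-(d-n)$. For almost every $(Q,w)\in O(d)\times\R^d$, the system $(QDQ^T,w)$ has the following properties.
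\begin{itemize}
\item[(1)] If $h\le0$ or $\binom{h+1}2<n$, the data do not determine $(Su_1,\dots,Su_n)$.
\item[(2)] If $h\ge1$ and $\binom{h+1}2>n$, they do.
\end{itemize}
\end{theorem}

\begin{proof}
If $Q$ is Haar distributed and $w$ is standard Gaussian, then $(u_s)$ is a uniform orthonormal family. It is independent of $\alpha$, which has a density. We may therefore use the parameter $\theta=(Q',\alpha)\in O(d)\times(0,\infty)^n$, where the first $n$ columns of $Q'$ are the $u_s$. Write $SQ'=[U,Z]$ with $U\in\R^{m\times n}$, and $D_\alpha=\diag(\alpha)$. Then
\[
V:=[v_1,\dots,v_n]=UD_\alpha^{-1/2},\qquad L(\alpha)=ZZ^T.
\]
Almost surely all $v_s\ne0$. If $h\le0$, the rank condition in $\mathcal B$ is void, and $\alpha/2\in\mathcal B$.

Let $h\ge1$. Almost surely $\rk Z=k$. Let the columns of $E\in\R^{m\times h}$ be an orthonormal basis of $\ker L(\alpha)$, and put $F=E^TU=[f_1,\dots,f_n]$. Then $FF^T=I$. The row space of $F$ is uniformly distributed, because Haar measure is invariant under right multiplication by $O(n)\oplus I_k$. So (F1) applies to the $f_s$.

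(1) For $\beta$ near $\alpha$, the block of $L(\beta)$ on $\Ran Z$ is positive definite. Its Schur complement lies in $\Sym_h$ and vanishes at $\alpha$. The differential of the Schur complement at $\alpha$ is $\dot\beta\mapsto-\sum_s\dot\beta_s\alpha_s^{-1}f_sf_s^T$, which is onto. Its zero set near $\alpha$ is thus a manifold of dimension $n-\binom{h+1}2>0$, and this manifold lies in $\mathcal B$.

(2) We first note a further generic property:
\begin{equation}\label{pair}
\text{for all $s\ne t$, some $Y\in\Sym_h$ has $f_s^TYf_t\ne0$ and $f_j^TYf_j=0$ for all $j$.}
\end{equation}
Indeed, the symmetrized products of the $f_j$ span $\Sym_h$, and the squares do not. So for some pair $s\ne t$, the matrix $f_sf_t^T+f_tf_s^T$ and the $n$ matrices $f_jf_j^T$ are independent. This is a Zariski open condition, and by permuting indices it holds generically for every pair.

Suppose (2) fails on a set of positive measure. By (F4), there is a smooth choice $\beta(\theta)\in\mathcal B\setminus\{\alpha\}$ on an open set. Fix a point of this set with the generic properties above. Choose $\tilde E\in\R^{m\times h}$ with orthonormal columns in $\ker L(\beta)$, and define
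\[
\mathcal N_\beta=\{\tilde EY\tilde E^TVD_\beta:\ Y\in\Sym_h,\ v_s^T\tilde EY\tilde E^Tv_s=0\text{ for all }s\}.
\]
Define $\mathcal N_\alpha$ in the same way using $E$. Since $\tilde E^TVD_\beta V^T\tilde E=I$, different $Y$ give different elements. Hence
\begin{equation}\label{dims}
\dim\mathcal N_\beta\ge\tbinom{h+1}2-n=\dim\mathcal N_\alpha.
\end{equation}

\begin{itemize}
\item Claim 1: every $W\in\mathcal N_\beta$ is orthogonal to all variations $\dot V$.

Keep $\tilde E$ fixed. The function $\theta\mapsto\tilde E^T(I-VD_\beta V^T)\tilde E$ is positive semidefinite and vanishes at our point, so its derivative vanishes there. Pair the derivative with $Y$. The term containing $\dot\beta$ is zero, and what remains is $2\langle W,\dot V\rangle=0$.

\item Claim 2: every $W$ orthogonal to all variations $\dot V$ lies in $\mathcal N_\alpha$.

Put $W'=WD_\alpha^{-1/2}$. The variations $\dot Q'=Q'K$, with $K$ skew, show that $[U,Z]^T[W',0]$ is symmetric. Thus $Z^TW'=0$ and $U^TW'$ is symmetric. The variations of $\alpha$ show that $U^TW'$ has zero diagonal. So $W'=EG$, where $F^TG$ is symmetric with zero diagonal. By (F3), $G=YF$ with $Y$ symmetric and $f_s^TYf_s=0$. Therefore $W=EYE^TVD_\alpha\in\mathcal N_\alpha$.
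\end{itemize}

The two claims and \eqref{dims} give $\mathcal N_\beta=\mathcal N_\alpha$. Given $s\ne t$, take $Y$ from \eqref{pair} and let $W$ be the corresponding element. Then $V^TW=HD_\alpha=\tilde HD_\beta$, with $H,\tilde H$ symmetric and $H_{st}\ne0$. Comparing the entries $(s,t)$ and $(t,s)$ gives $\beta_s/\alpha_s=\beta_t/\alpha_t$. So $\beta$ is a multiple of $\alpha$. Both $VD_\alpha V^T$ and $VD_\beta V^T$ have largest eigenvalue $1$, so $\beta=\alpha$, a contradiction.
\end{proof}

\subsection{The shortest trajectory that determines the spectrum}

\begin{theorem}\label{time}
Let $T=d+\ell\geq1$, and suppose that $Sx_0,\dots,Sx_T$ are observed. The following holds for almost every $(A,w)\in\Sym_d\times\R^d$.
\begin{itemize}
\item[(1)] If $\ell\le0$, or if both $m\ell<d$ and $m\ell+N<2d$, then a symmetric system with a different spectrum has the same snapshots.
\item[(2)] If $\ell\ge1$, and either $m\ell\ge d$ or $m\ell+N>2d$, then every symmetric system with the same snapshots has the same spectrum.
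\end{itemize}
\end{theorem}

\begin{proof}
Take an orthonormal eigenbasis $(u_s)$, and put $a_s=Su_s$, $\omega_s=u_s^Tw$ and $a=[a_1,\dots,a_d]$. Then $aa^T=I$ and $y_t=\sum_s\omega_s\lambda_s^ta_s$. Generically the $\lambda_s$ are distinct and all $v_s=\omega_sa_s$ are nonzero. Let $p$ be the characteristic polynomial of $A$.

(1) If $\ell\le0$, take $z\neq0$ orthogonal to $w,\dots,A^{d-2}w$. The matrix $A+\tau zz^T$ produces the same $y_0,\dots,y_{d-1}$, and it has a new eigenvalue for large $\tau$.

Let $\ell\ge1$ and $N\le d$. Since $m\ell<d$, there is a nonzero polynomial $g$ of degree less than $d$ with $SA^jg(A)w=0$ for $0\le j<\ell$. Thus $y_0,\dots,y_{T-1}$ satisfy the recurrence with characteristic polynomial $p+\tau g$. For small $\tau\neq0$ its roots $\tilde\lambda_s$ are real and simple. We get $y_t=\sum_s\tilde\lambda_s^t\tilde v_s$ for $t<T$, with $\tilde v_s$ close to $v_s$. Generically the $v_sv_s^T$ span $\Sym_m$. So $\sum_s\beta_s\tilde v_s\tilde v_s^T=I$ has a solution close to $\alpha$, and Lemma \ref{weights} gives the required system.

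Let $\ell\ge1$ and $N>d$. The triples $(\lambda,\omega,a)$ with $aa^T=I$ form a manifold of dimension $2d+md-N>mT$. By the constant rank theorem, almost every triple lies on a regular curve along which $y_0,\dots,y_{T-1}$ are constant. If $\lambda$ were locally constant on the curve, the $v_s$ would be too. The $v_sv_s^T$ are generically independent, so \eqref{scaling} would make $\omega$ and $a$ locally constant as well. Hence the spectrum varies along the curve.

(2) Suppose first that $m\ell\ge d$. The map $x\mapsto(SA^jx)_{0\le j<\ell}$ is generically injective. By (F2) it suffices to exhibit one matrix $a$ for which this holds: take the $a_s$ to be standard basis vectors, each used at most $\ell$ times. The characteristic polynomial $\tilde p$ of a competitor satisfies $SA^j\tilde p(A)w=0$ for $j<\ell$. Hence $\tilde p(A)w=0$ and $\tilde p=p$.

Now let $m\ell+N>2d$, and write $\Psi(A,w)=(y_0,\dots,y_{T-1})$. Call a vector polynomial $W(z)=\sum_{t<T}W_tz^t$, $W_t\in\R^m$, a \emph{stress} at $(A,w)$ if the differential of $\sum_tW_t^TSA^tw$ vanishes there.

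Varying $w$ and the eigenvalues shows that a stress satisfies $a_s^TW(\lambda_s)=0$ and $\omega_sa_s^TW'(\lambda_s)=0$, where $W'=dW/dz$. Rotating $A$ and $w$ together in the plane of $u_s,u_j$ shows that $\omega_ja_s^TW(\lambda_j)$ is symmetric in $s,j$. By (F3), these conditions say that, for some $Y\in\Sym_m$,
\begin{equation}\label{stress}
\omega_sW(\lambda_s)=Ya_s,\qquad a_s^TW(\lambda_s)=0,\qquad \omega_sa_s^TW'(\lambda_s)=0\qquad(s\in[d]).
\end{equation}
They are necessary at every system, with eigenvalues listed with multiplicity. They are sufficient when the spectrum is simple, since the variations used then span the tangent space. Moreover,
\[
Y=\sum_s\omega_sW(\lambda_s)a_s^T=\sum_{t<T}W_ty_t^T,
\]
so $Y$ depends only on $W$ and the observed data.

Call $(Y,W)$ \emph{degenerate} if $W$ takes values in $\Ran Y$ and $W^TY^+W\equiv0$. By Lemma \ref{nondeg} in the Appendix, (F2) and Fubini's theorem, almost every system has a nondegenerate stress.

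Suppose (2) fails on a set of positive measure. By (F4), on an open set there is a smooth choice $\sigma(A,w)=(\tilde A,\tilde w)$ of a competitor with a different spectrum. Fix a point of this set at which $d\Psi$ has maximal rank and the generic properties above hold. Since $\Psi\circ\sigma=\Psi$, the image of $d\Psi$ at $(A,w)$ is contained in its image at $(\tilde A,\tilde w)$. By maximality the images are equal. So the two systems share a nondegenerate stress $W$, with the same $Y$.

Let $\Lambda$ consist of the $\lambda_s$ and of those $\tilde\lambda_s$ with $\tilde\omega_s\ne0$. By \eqref{stress}, for each $\lambda\in\Lambda$ there is $\xi$ with
\[
W(\lambda)=Y\xi,\qquad \xi^TW(\lambda)=\xi^TW'(\lambda)=0.
\]
If $W$ does not take values in $\Ran Y$, then for some $\eta\in\ker Y$ the polynomial $\eta^TW$ is nonzero and vanishes on $\Lambda$. Otherwise $W^TY^+W$ is a nonzero polynomial of degree at most $2T-2$, and it vanishes to order at least two on $\Lambda$. In both cases $|\Lambda|\le T-1$.

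The difference of the two data sequences is a combination of the sequences $(\lambda^t)$, $\lambda\in\Lambda$, and it vanishes for $t<T$. So all its coefficients vanish. Since $v_s\ne0$, each of the $d$ numbers $\lambda_s$ is an eigenvalue of $\tilde A$, a contradiction.
\end{proof}

In case (2), the recurrence given by $p$ determines all later data. So the same snapshots generically determine the blocks when $N\ge d$. If nonsymmetric competitors are allowed, the polynomial $p+\tau g$ produces one whenever $m\ell<d$: complete $[\tilde v_1,\dots,\tilde v_d]$ to an invertible eigenvector matrix. Without symmetry, $\ell=1$ therefore requires $m=d$.

\begin{example}
Take a generic symmetric system with $d=150$. One sensor gives the spectrum from $301$ snapshots. The blocks of the projections need exactly $17$ sensors. Recovering the spectrum from the minimum of $152$ snapshots needs exactly $24$ sensors, compared with $150$ if the symmetry is not known. If there are only $130$ distinct eigenvalues, the excited unit eigenvectors need exactly $36$ sensors.
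\end{example}

\subsection{Extension to continuous-time affine dynamical systems}

Sampling $\dot x=Ax+c$ at integer times gives \eqref{system} with the matrix $e^A$ and the force $\int_0^1e^{tA}c\,dt$. For symmetric $A$, this force is an invertible linear function of $c$. The map $A\mapsto e^A$ is a diffeomorphism from $\Sym_d$ onto the positive definite matrices, and it preserves eigenprojections. When the true matrix is positive definite, the symmetric competitors constructed above can be taken positive definite. Hence Theorems \ref{lower}--\ref{time} and Proposition \ref{coherent} hold in this setting too.

\section{Reconstruction Algorithm}

Under the conditions of Theorem \ref{lower}(2), only two linear systems need to be solved once the spectrum is known.

\begin{alg}Recovery of the observed blocks.\\
\textbf{Input:} $Sx_0,\dots,Sx_{2d}$.\\
\textbf{Step 1.} Form the differences $y_t$ and compute $\lambda_1,\dots,\lambda_d$ by the Prony method of \cite{CT}.\\
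\textbf{Step 2.} Solve the Vandermonde system \eqref{data} for $v_1,\dots,v_d$.\\
\textbf{Step 3.} Solve \eqref{scaling} for $\beta$.\\
\textbf{Output:} $SP_sS^T=\beta_sv_sv_s^T$ for $s=1,\dots,d$.
\end{alg}

\section{Conclusion and future work}

For generic symmetric systems, passing from the eigenvalues to the observed blocks of the eigenprojections raises the number of sensors from one to about $\sqrt{2d}$. No symmetric system needs fewer, and almost every graph needs at most one more. The equality cases in Theorems \ref{multiple} and \ref{time} remain open in general, as does the sufficiency of $m_0(d)$ sensors in Theorem \ref{graphs} when $N-d$ stays bounded. Our proof for graphs uses an invariance that is special to edge probability $1/2$. We have not studied stability under noise.

\section{Appendix}

In Lemmas \ref{krylov}--\ref{frame} we work over $\F$ and use the notation of the proof of Theorem \ref{graphs}. We assume that $\sqrt d\le m\le2\sqrt d$ and that $d$ is large. The all-ones vector is $\one$, so $z^Tz=\one^Tz$. The minimal polynomial of $A$ is $q^A$.

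\begin{lemma}\label{krylov}
Let $A$ be a uniform alternating matrix and let $1\le\delta\le d-2$. Then
\[
\PP(\deg q^A<d-\delta)\le9\cdot2^{-\delta/2},\qquad
\PP(\one,A\one,\dots,A^m\one\text{ are dependent})\le2^{2m+1-d}.
\]
\end{lemma}

\begin{proof}
Let $z_0$ be independent of $A$, and put $z_t=A^tz_0$ and $K_t=\operatorname{span}(z_0,\dots,z_t)$. Condition on linearly independent values of $z_0,\dots,z_t$. Then $A$ is uniform on a coset of the space of alternating $B$ with $Bz_0=\dots=Bz_{t-1}=0$. The map $B\mapsto Bz_t$ sends this space onto $K_t^\perp$, as one sees by writing the form $B$ in a basis that extends $z_0,\dots,z_t$. Thus $z_{t+1}$ is uniform on a coset of $K_t^\perp$, which has $2^{d-t-1}$ elements. In particular, it lies in $K_t$ with probability at most $2^{2t+2-d}$. Taking $z_0=\one$ and summing over $t<m$ proves the second bound.

For the first bound, take $z_0$ uniform. Let $\mathcal E_t$ be the event that $\one,z_0,\dots,z_t$ are independent. Put $g_0=\one^Tz_0$. On $\mathcal E_t$ put $g_{t+1}=\one^Tz_{t+1}$, and otherwise let $g_{t+1}$ be a fresh fair bit. On $\mathcal E_t$, the functional $\one^T$ is nonzero on $K_t^\perp$. Hence $g_0,g_1,\dots$ are independent fair bits.

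On $\mathcal E_t$ and for $i,j\le t$, the product $z_i^Tz_j=z_0^TA^{i+j}z_0$ equals $g_{(i+j)/2}$ if $i+j$ is even, and $0$ otherwise. So the Gram matrix of $z_0,\dots,z_t$ is the direct sum of two square Hankel matrices $H_0=(g_{i+j})$ and $H_1=(g_{i+j+1})$. Consequently $|K_t\cap K_t^\perp|=|\ker H_0|\,|\ker H_1|$.

For fixed $x\ne0$, each vector $H_ix$ is uniform, because its successive entries involve successive new bits. Thus $\EE|\ker H_i|\le2$. A coset of $K_t^\perp$ meets $K_t\cup(\one+K_t)$ in at most $2|K_t\cap K_t^\perp|$ points. Using $\min\{1,x\}\le\sqrt x$ and the Cauchy--Schwarz inequality, we get
\[
\PP(\mathcal E_t\setminus\mathcal E_{t+1})\le\EE\min\{1,2^{t+2-d}|\ker H_0|\,|\ker H_1|\}\le2\cdot2^{(t+2-d)/2}.
\]
Also $\PP(\mathcal E_0^c)=2^{1-d}$. Summing over $t\le d-\delta-2$ gives $\PP(\mathcal E_{d-\delta-1}^c)\le9\cdot2^{-\delta/2}$. On $\mathcal E_{d-\delta-1}$ we have $\deg q^A\ge d-\delta$.
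\end{proof}

\begin{lemma}\label{count}
Outside the two events of Lemma \ref{krylov}, we have $|\mathcal C|\le2^{d+\Delta}$. At most $2^{d+\Delta-m}$ elements of $\mathcal C$ have constant diagonal, and at most $2^{2\rho+\Delta+1}$ have $\rho(X)=\rho$.
\end{lemma}

\begin{proof}
Let $d_1\ge d_2\ge\cdots$ be the degrees of the invariant factors of $A$, so $d_1\ge d-\delta$. By the formula of Frobenius, the commutant of $A$ has dimension $\sum_i(2i-1)d_i\le d+\delta(\delta+1)$. Hence $\F[A]$, which has dimension $d_1\le d$, has codimension at most $\Delta$ in $\mathcal C$. This gives the first count.

The diagonal of $A^{2t}$ is $A^t\one$. So the linear map sending $X\in\mathcal C$ to its diagonal has rank at least $m+1$. This gives the second count.

If $X\in\mathcal C$ has rank $\rho$, its range is $A$-invariant. Therefore $g(A)X=0$ for one of the $2^\rho$ monic polynomials $g$ of degree $\rho$. The solutions of $g(A)X=0$ in $\F[A]$ form a space of dimension $\deg\gcd(g,q^A)\le\rho$. Those in $\mathcal C$ thus form a space of dimension at most $\rho+\Delta$. Counting both $X$ and $X+I$ gives the third count.
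\end{proof}

\begin{lemma}\label{frame}
Let $X\ne0$ be symmetric and let $\rho=\rho(X)$.
\begin{itemize}
\item[(a)] If $\rho<1600$, then $\pi(X)\le2^{\rho+2-m}$.
\item[(b)] If $1600\le\rho\le100m$, then $\pi(X)\le2^{4-\rho m/800}$.
\item[(c)] If $\rho>100m$, then $\pi(X)\le\kappa\,2^{2-N}$. Here $\kappa=2^m$ if $X$ has constant diagonal, and $\kappa=1$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The law of $F$.} Let $\mathcal F=\{G\in\F^{d\times m}:G^TG=I,\ \one\notin\Ran G\}$. The columns of an orthogonal matrix sum to $\one$, so $F\in\mathcal F$. For $G\in\mathcal F$, the standard form on $(\Ran G)^\perp$ is nondegenerate and not alternating. Every such symmetric form over $\F$ has an orthonormal basis \cite{Al}, so $G$ extends to an orthogonal matrix. The orthogonal group therefore acts transitively on $\mathcal F$, and $F$ is uniform on $\mathcal F$.

The $j$th column of an element of $\mathcal F$ must satisfy $j$ independent affine equations and avoid the span of $\one$ and the earlier columns. Thus $|\mathcal F|\ge\prod_{j\le m}(2^{d-j}-2^j)\ge2^{dm-N-1}$. Let $G=[g_1,\dots,g_m]$ now be uniform in $\F^{d\times m}$. For any set $\mathcal A$ we obtain
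\begin{equation}\label{compare}
\PP(F\in\mathcal A)\le2^{N+1}\,\PP(G\in\mathcal A,\ G^TG=I).
\end{equation}

\emph{A rank inequality.} Write $X=X'+\epsilon I$ with $\epsilon\in\F$ and $\rk X'=\rho$. We claim that for all $m\times m$ matrices $B,C$,
\begin{equation}\label{rank}
R:=\rk(B\otimes X'+C\otimes I)\ge(\rho\rk B+d\rk C)/9.
\end{equation}
Choose a maximal family $z_1,\dots,z_l$ such that the $2l$ vectors $z_i,X'z_i$ are independent, and let $Z$ be their span. Restricting to $\F^m\otimes\operatorname{span}(z_i)$ gives $R\ge l\max\{\rk B,\rk C\}$.

By maximality, $X'z\in Z+\F z$ for every $z\notin Z$. On a complement of $Z$, the map $X'$ therefore acts modulo $Z$ as a scalar $\eta$. It follows that $\rho\le\rk(X'+\eta I)\le4l$. Hence $4R\ge\rho\rk B$ and $4R\ge\rho\rk C$. Restricting to $\F^m\otimes\ker X'$ gives $R\ge(d-\rho)\rk C$. The sum of these three inequalities is \eqref{rank}.

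\emph{Fourier expansion.} The conditions $G^TX'G=\epsilon I$ and $G^TG=I$ are $2N$ equations. Expanding their indicator in characters and using \eqref{compare} gives
\[
\pi(X)\le2^{1-N}\sum_{p,q\in\F^N}\bigl|\EE(-1)^{\Phi_{p,q}(G)}\bigr|,\qquad
\Phi_{p,q}=\sum_{i\le j}\bigl(p_{ij}\,g_i^TX'g_j+q_{ij}\,g_i^Tg_j\bigr).
\]
The terms with $i=j$ are linear functions of $G$. The polar form of $\Phi_{p,q}$ is $B\otimes X'+C\otimes I$, where $B,C$ are the alternating matrices with off-diagonal entries $p_{ij},q_{ij}$. Squaring the expectation shows that its absolute value is at most $2^{-R/2}$.

If $B=C=0$, the expectation vanishes unless $p_{ii}\diag(X')+q_{ii}\one=0$ for all $i$. There are exactly $\kappa$ such choices. Therefore
\begin{equation}\label{fourier}
\pi(X)\le2^{1-N}\Bigl(\kappa+4^m\sum_{(B,C)\ne(0,0)}2^{-(\rho\rk B+d\rk C)/18}\Bigr).
\end{equation}
An alternating matrix of rank $r$ is a sum of $r/2$ matrices $xy^T+yx^T$, so there are at most $2^{rm}$ of them. For large $d$ this gives
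\begin{equation}\label{tail}
\sum_{C\ne0}2^{-d\rk C/18}\le2^{-3m}.
\end{equation}

(c) For $\rho>100m$ we likewise have $\sum_{B\ne0}2^{-\rho\rk B/18}\le2^{-3m}$. The bracket in \eqref{fourier} is then at most $\kappa+1\le2\kappa$.

(b) Splitting at $\rk B=m/4$ gives $\sum_B2^{-\rho\rk B/18}\le2^{m^2/4+1}+2^{N-\rho m/72}$. Since $N\ge m^2/2$ and $1600\le\rho\le100m$,
\[
\pi(X)\le2^{2m+2}\bigl(2^{1-m^2/4}+2^{-\rho m/72}\bigr)\le2^{2m+4-\rho m/400}\le2^{4-\rho m/800}.
\]

(c) and (b) are proved, and we turn to (a). If $\epsilon=1$, then $F^TXF=I+F^TX'F\ne0$, because $\rho<m$. Let $\epsilon=0$, and write $X=JMJ^T$ with $J\in\F^{d\times\rho}$ of rank $\rho$ and $M$ invertible. If $F^TXF=0$, then $F^TJ$ is not injective. So $F^Tu=0$ for some nonzero $u\in\Ran X$. This is impossible for $u=\one$.

For $u\notin\{0,\one\}$, expand the $m+N$ equations $G^Tu=0$, $G^TG=I$ in characters. The polar forms are $C\otimes I$, and among the characters with $C=0$ only the trivial one has nonzero mean. By \eqref{compare} and \eqref{tail},
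\[
\PP(F^Tu=0)\le2^{1-m}(1+4^m2^{-3m})\le2^{2-m}.
\]
Summing over the fewer than $2^\rho$ choices of $u$ proves (a).
\end{proof}

The last lemma is over $\R$ and is used in Theorem \ref{time}.

\begin{lemma}\label{nondeg}
Let $\ell\ge1$, $T=d+\ell$ and $e=m\ell+N-2d\ge1$. Fix distinct reals $\lambda_1,\dots,\lambda_d$ and nonzero reals $\omega_1,\dots,\omega_d$. For almost every $a\in\R^{m\times d}$, the equations \eqref{stress} have a nondegenerate solution $(Y,W)$ with $\deg W<T$. This property depends only on the row space of $a$.
\end{lemma}

\begin{proof}
There are $md+2d$ linear equations in $N+mT$ unknowns, so the solution space has dimension at least $e$. A solution is degenerate exactly when $W=Yf$ for a vector polynomial $f$ of degree less than $T$ with $f^TYf\equiv0$. For invertible $G$, the substitution
\[
(a,Y,W,f)\mapsto(Ga,\ G^{-T}YG^{-1},\ G^{-T}W,\ Gf)
\]
preserves both \eqref{stress} and degeneracy. This proves the last claim.

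Let $\rk a=m$, and let $(Y,W)\ne0$ be a degenerate solution, so that $Y\ne0$. Since $a_s/\omega_s-f(\lambda_s)\in\ker Y$, we may add an interpolating polynomial with values in $\ker Y$ and assume $\omega_sf(\lambda_s)=a_s$. Then $(Y,f)$ determines $(a,Y,W)$. Moreover $\rk Y\ge3$. Otherwise the real zero set of the form $Y$ lies in a union of two hyperplanes. One of them would contain the curve $f$, and hence all the $a_s$.

Fix $Y$ of rank $r\ge3$. We bound the dimension of the set of $f$ with $f^TYf\equiv0$. The component of $f$ in $\ker Y$ contributes $(m-r)T$. If the component in $\Ran Y$ is nonzero, write it as $\varphi g$. Here $\varphi$ is a monic scalar polynomial of degree $j$, the entries of $g$ have no common factor, $\deg g=i$, and $i+j<T$.

At such a $g$, the map $g\mapsto g^TYg$ on polynomials of degree at most $i$ is a submersion to the scalar polynomials of degree at most $2i$. Indeed, the span of the entries of $Yg$ contains two coprime polynomials $g_1,g_2$ of degree $i$. The combinations $g_1h_1+g_2h_2$ with $\deg h_1,\deg h_2\le i$ form a space of dimension $2i+1$. So this component contributes at most
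\[
j+r(i+1)-(2i+1)=j+(r-2)(i+1)+1\le(r-2)T+1.
\]

The semialgebraic set of triples $(a,Y,W)$ with $\rk a=m$ and $(Y,W)$ a nonzero degenerate solution thus has dimension at most
\[
N+(m-2)T+1=md+e-(2\ell-1)<md+e.
\]
If all solutions were degenerate for a set of $a$ of positive measure, this dimension would be at least $md+e$.
\end{proof}

\end{document}
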